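# Sharp Posterior Contraction and Efficient Index Estimation in a Single Index Model with an Ornstein–Uhlenbeck Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dhara, Lipsitz, Pati and Sinha (2020) stated that an Ornstein–Uhlenbeck prior on the link of a single index model, with a suitably tuned inverse bandwidth $\kappa$, recovers the regression function at the minimax rate up to a logarithmic factor. They left open whether the index vector is recovered at the parametric rate. We study both questions for fixed dimension $p\ge2$ and Gaussian errors of known variance. For links of smoothness $\beta\le1$, we remove the logarithm for every design. The remaining results assume independent covariate vectors with a positive Lipschitz density on the cube, an index with no zero coordinate, and a nonconstant, continuously differentiable link. The logarithm-free rate then extends to $\beta\le(p+2)/(p+1)$. Above this threshold, the stated rate fails by a power of $n$, even for a linear link. The index satisfies an efficient Bernstein–von Mises theorem when $n^{-1/2}\ll\kappa\ll n^{-1/3}$, and neither end of this range can be included in general. For fixed $\kappa$, the index contracts only at the rate $n^{-3/8+o(1)}$.

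**MSC 2020 subject classifications:** Primary 62G20; secondary 62F15, 62G08.

**Keywords:** Bernstein–von Mises theorem, Gaussian process, marginal likelihood, posterior contraction, single index model.

## 1 Introduction

In many regression studies, the relative importance of the predictors matters as much as the fitted surface. The single index model (SIM) addresses both by writing the mean response as $g(x)=f(\alpha^{\mathrm T}x)$, with an unknown link $f$ and an unknown unit vector $\alpha$. Dhara et al. (2020) proposed an Ornstein–Uhlenbeck (OU) prior for $f$, whose tridiagonal precision matrix makes computation cheap. Their Theorem 1 states that, for a $\beta$-smooth link and a $\beta$-dependent bandwidth, the posterior of $g$ contracts at the rate $n^{-\beta/(2\beta+1)}(\log n)^t$ for some $t>0$. They name a parametric rate for $\alpha$ as the next problem.

The related literature falls into three groups.

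(a) *Contraction of the regression function.* Without an unknown index, logarithm-free rates are known for rescaled Brownian-type priors (van der Vaart and van Zanten, 2007). They are also known for rescaled Matérn priors (Fang and Bhadra, 2023), in a range that is $\beta\le1/2$ for the OU process. With an unknown projection, Tokdar (2011), Alquier and Biau (2013) and Odin et al. (2024) obtain rates with logarithmic factors under other priors. The last paper also studies consistency for the projection subspace.

(b) *Semiparametric Bernstein–von Mises (BvM) theorems.* General results are due to Bickel and Kleijn (2012) and Castillo (2012); see Magra and van der Vaart (2026) for recent work. These arguments expand the likelihood in the parameter while holding a draw of the nuisance function fixed. Here that would require differentiating an OU path.

(c) *Frequentist estimation of the index.* Root-$n$ and efficient estimators are available for smoother links (Härdle et al., 1993; Kuchibhotla and Patra, 2020). For average derivative estimators, Cattaneo et al. (2014) showed that a quadratic term inflates the variance at small bandwidths. A term of that kind also appears below.

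In Section 2, we specify the model and the assumptions. In Section 3, we integrate out $f$ before differentiating in $\alpha$, which avoids the roughness of the paths.

In Section 4, we state three theorems. Under the conditions of Section 2, the first removes the logarithm from the rate of Dhara et al. (2020) and finds the exact range of $\beta$ in which the rate holds. Its case $\beta\le1$ is a short extension of known arguments, whereas $\beta>1$ uses our results on $\alpha$. The other two theorems describe the posterior of $\alpha$ and show when it is efficient and when it misses the parametric rate. We know of no earlier BvM theorem or polynomial lower bound for the index under a Gaussian process prior on the link. Section 5 lists limitations, and the appendices contain the proofs.

## 2 Bayesian Model for SIM

We observe $D_n=\{(Y_i,X_i):i\le n\}$, where $X_i\in[0,1]^p$, $p\ge2$ is fixed, and
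$$Y_i=g_0(X_i)+\epsilon_i,\qquad g_0(x)=f_0(\alpha_0^{\mathrm T}x).$$
The errors are independent $\mathrm N(0,1)$ and independent of the covariates. The index lies in the hemisphere $\{|\alpha|=1,\ \alpha_1>0\}$, where $|\cdot|$ is the Euclidean norm. Without loss of generality, $f_0$ is defined on $\mathbb R$ and has compact support. We write $\mathbb C^\beta$ for the Hölder class, with $\mathbb C^1$ the Lipschitz class, and $\|g\|_{2,n}^2=n^{-1}\sum_i g(X_i)^2$.

The prior on $\alpha$ has a density that is continuous and positive at $\alpha_0$. Independently, $f$ is a centered Gaussian process with covariance $e^{-\kappa|s-t|}$, where $\kappa=\kappa_n$ is deterministic. Put
$$h=(2n\kappa)^{-1/2}.$$
We always assume $h\log n\to0$ and $nh\to\infty$. The tuning of Dhara et al. (2020) is
$$\kappa\asymp n^{(1-2\beta)/(2\beta+1)},\qquad\text{equivalently}\qquad h\asymp n^{-1/(2\beta+1)}.\tag{2.1}$$
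That paper writes the coefficient of $|s-t|$ both as $\kappa$ and, in its Matérn formula, as $\sqrt\kappa$. We read its Theorem 1 in the latter parametrization, which gives (2.1) and balances bias and variance.

Results on the index need an informative design.

**Condition A.** The $X_i$ are independent, with a common density that is Lipschitz and strictly positive on $[0,1]^p$. No coordinate of $\alpha_0$ is zero. The link $f_0$ is continuously differentiable and is not constant on the range of $\alpha_0^{\mathrm T}X$.

Let $d=p-1$, and let the columns of $P$ form an orthonormal basis of $\alpha_0^\perp$. Near $\alpha_0$ we use the coordinate $\theta=P^{\mathrm T}\alpha$, so that $\alpha(\theta)=(1-|\theta|^2)^{1/2}\alpha_0+P\theta$. Define
$$T_\theta=\alpha(\theta)^{\mathrm T}X,\qquad W_\theta=\nabla_\theta T_\theta,\qquad \mu_\theta(t)=\mathbb E(W_\theta\mid T_\theta=t).$$
Let $\rho_\theta$ be the density of $T_\theta$ and $[a_\theta,b_\theta]$ its support. With $\rho=\rho_0$ and $\Sigma(t)=\operatorname{Cov}(W_0\mid T_0=t)$, set
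$$\mathcal I=\int_{a_0}^{b_0}f_0'^2\,\Sigma\,\rho,\qquad \mathcal J=\frac14\int_{a_0}^{b_0}\Sigma\,\rho^{3/2},\qquad \mathcal B=\frac12\int_{a_0}^{b_0}f_0'^2\,\mu_0'.$$
Under Condition A, $\mu_0$ is Lipschitz (Lemma 4). Also $\Sigma(t)$ is positive definite on $(a_0,b_0)$, so $\mathcal I$ and $\mathcal J$ are positive definite. The matrix $\mathcal I$ is the usual efficient information for the index.

## 3 Marginal Posterior Distribution of the Index

Fix $\alpha$, and write $t_i=\alpha^{\mathrm T}X_i$, $u(\mathbf t)=(u(t_i))_i$ and $\mathbf g=(g_0(X_i))_i$. Define
$$K_{ij}=e^{-\kappa|t_i-t_j|},\qquad A=(I+K)^{-1},\qquad S=I-A.$$
Given $\alpha$, the posterior of $f(\mathbf t)$ is $\mathrm N(SY,S)$. The posterior density of $\alpha$ is proportional to its prior density times $e^{\ell}$, where
$$\ell=\tfrac12|\epsilon|^2-\tfrac12Y^{\mathrm T}AY-\tfrac12\log\det(I+K)=-\tfrac12Q-\mathbf g^{\mathrm T}A\epsilon+V+\Gamma\tag{3.1}$$
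and
$$Q=\mathbf g^{\mathrm T}A\mathbf g,\qquad V=\tfrac12(\epsilon^{\mathrm T}S\epsilon-\operatorname{tr}S),\qquad \Gamma=\tfrac12\{\operatorname{tr}S-\log\det(I+K)\}.$$

The reproducing kernel norm of the prior is $\|u\|_H^2=(2\kappa)^{-1}\int_{\mathbb R}(u'^2+\kappa^2u^2)$. For $y\in\mathbb R^n$, let $\hat f_y=\sum_j(Ay)_je^{-\kappa|\cdot-t_j|}$. Then $\hat f_y(\mathbf t)=Sy$, and $\hat f_y$ is the unique minimizer in
$$y^{\mathrm T}Ay=\min_u\{|y-u(\mathbf t)|^2+\|u\|_H^2\}=|Ay|^2+\|\hat f_y\|_H^2.\tag{3.2}$$
It satisfies
$$-\hat f_y''+\kappa^2\hat f_y=2\kappa\sum_i(Ay)_i\delta_{t_i}.\tag{3.3}$$

At a knot $t_i$, a derivative means the average of the two one-sided derivatives. Put $D_{ij}=-\kappa\operatorname{sgn}(t_i-t_j)K_{ij}$ and $B=DA$, so that $By=\hat f_y'(\mathbf t)$. Write $[w]$ for the diagonal matrix with diagonal $w$.

Let a dot denote the derivative in one coordinate of $\theta$, and let $w_i=\dot t_i$. When the $t_i$ are distinct, $\dot K=[w]D-D[w]$. Hence, with $r=AY$,
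$$\dot\ell=r^{\mathrm T}[w]Dr-\operatorname{tr}([w]B),\qquad \dot V=\epsilon^{\mathrm T}A[w]B\epsilon-\operatorname{tr}(A[w]B),\qquad \dot\Gamma=-\operatorname{tr}([w]BS).\tag{3.4}$$
These three functions are Lipschitz in $\theta$. Under Condition A, ties occur almost surely only on a null set of $\theta$.

Finally, let $\tilde W_i(\theta)=W_\theta(X_i)-\mu_\theta(t_i)$, and define
$$\Delta_n=\frac1{\sqrt n}\sum_i\tilde W_i(0)f_0'(\alpha_0^{\mathrm T}X_i)\epsilon_i,\qquad U(\theta)=\sum_i\tilde W_i(\theta)\{\epsilon_i(B\epsilon)_i-B_{ii}\},\qquad \Xi_n=h^{3/2}U(0).$$
Thus $\Delta_n$ is the efficient score, and $\Xi_n$ measures the noise in the fitted derivative of the link.

## 4 Theoretical Results

All limits of posterior quantities are in probability under the true model.

**Theorem 1.** *Let $f_0\in\mathbb C^\beta$, let $\kappa$ satisfy (2.1), and put $\beta_p=(p+2)/(p+1)$.*

*(a) Suppose that $0<\beta\le1$ and the design in $[0,1]^p$ is arbitrary, or that $1<\beta\le\beta_p$ and Condition A holds. Then, for some constant $M$,*
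$$\Pi\big(\|g-g_0\|_{2,n}\le Mn^{-\beta/(2\beta+1)}\mid D_n\big)\to1.$$

*(b) Suppose that $\beta>\beta_p$, Condition A holds, and $f_0'(a_0)\ne0$ or $f_0'(b_0)\ne0$. Then, for some constant $M$,*
$$\Pi\big(M^{-1}\le n^{\beta_p/(2\beta+1)}\|g-g_0\|_{2,n}\le M\mid D_n\big)\to1.$$

**Theorem 2.** *Assume Condition A, $h\log n\to0$ and $n^{2/5}h\to\infty$. Put*
$$r_n=n^{-1/2}+n^{-1}h^{-3/2}+h^2,\qquad \hat\theta_n=\mathcal I^{-1}\big(n^{-1/2}\Delta_n+n^{-1}h^{-3/2}\Xi_n+h^2\mathcal B\big).$$
*Then $(\Delta_n,\Xi_n)\Rightarrow\mathrm N(0,\mathcal I)\otimes\mathrm N(0,\mathcal J)$, the posterior of $\alpha$ is consistent, and the following hold.*

*(a) If $r_n=O(n^{-1/2})$, the total variation distance between the posterior of $\theta$ and $\mathrm N(\hat\theta_n,(n\mathcal I)^{-1})$ tends to zero. If $n^{-1/2}\ll\kappa\ll n^{-1/3}$, the center may be replaced by the efficient one, $\mathcal I^{-1}\Delta_n/\sqrt n$.*

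*(b) If $\sqrt n\,r_n\to\infty$, then $\Pi(|\theta-\hat\theta_n|\le\eta r_n\mid D_n)\to1$ for every $\eta>0$.*

**Theorem 3.** *Assume Condition A and (2.1) with $1/2\le\beta\le3/4$. Put $s_n=n^{-1/2}h^{-1/4}$. For some constant $M$ and every $\eta>0$,*
$$\Pi\big(n^{-\eta}s_n\le|\alpha-\alpha_0|\le Ms_n(\log n)^{1/4}\mid D_n\big)\to1.$$

Theorem 1(a) removes both the logarithm and the Sobolev assumption from Theorem 1 of Dhara et al. (2020). Part (b), applied to a linear link, shows that their statement needs an upper restriction on $\beta$. The loss arises near the two extreme corners of the cube, where data are sparse. It is related to the boundary bias of smoothing splines (Rice and Rosenblatt, 1983). Under Condition A and for $1<\beta\le\beta_p$, one posterior attains the exact minimax rate for $g$ and is efficient for $\alpha$.

In Theorems 2 and 3, the link need only be continuously differentiable, and $\beta$ serves only to label the tuning (2.1). For example, $\kappa=n^{-2/5}$ gives efficient inference for every link allowed by Condition A. Table 1 summarizes the consequences.

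| Tuning | Distance from $\alpha$ to $\alpha_0$ | Posterior behavior |
|---|---|---|
| $1/2\le\beta\le3/4$ | $n^{-(4\beta+1)/(8\beta+4)+o(1)}$ | slower than parametric |
| $3/4<\beta<1$ | $n^{-(4\beta-1)/(4\beta+2)}$ | slower than parametric, random Gaussian location |
| $\beta=1$ | $n^{-1/2}$ | normal, center has excess variance |
| $1<\beta<3/2$ | $n^{-1/2}$ | efficient BvM |
| $\beta=3/2$ | $n^{-1/2}$ | normal, center is biased |
| $\beta>3/2$ | $n^{-2/(2\beta+1)}$ | slower than parametric, bias dominates |

Table 1: Posterior of the index under Condition A. The last two rows assume $\mathcal B\ne0$.

For $f_0(t)=t$ on $[a_0,b_0]$, we have $\mathcal B=\frac12P^{\mathrm T}\operatorname{sgn}(\alpha_0)$. This is nonzero unless all coordinates of $\alpha_0$ have the same absolute value. At the other end of the efficient range, if $nh^3\to\tau\in(0,\infty)$, then
$$\sqrt n\,\hat\theta_n\Rightarrow\mathrm N\big(0,\ \mathcal I^{-1}+\tau^{-1}\mathcal I^{-1}\mathcal J\mathcal I^{-1}\big).$$
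Central credible intervals therefore undercover in the limit.

In their computations, Dhara et al. (2020) put a prior on a finite grid of values of $\kappa$. For a fixed positive grid, the posterior is a finite mixture of posteriors covered by Theorem 3 with $\beta=1/2$. Under Condition A and with known variance, its index rate is thus $n^{-3/8+o(1)}$.

## 5 Conclusion

The roughness of the OU process does not prevent efficient inference on the index, but the inverse bandwidth must decrease at an appropriate rate. Our results concern fixed $p$, known error variance and fully observed covariates. They do not cover the squared exponential prior, a continuous hyperprior on $\kappa$, or the index when $\kappa\to\infty$.

## Appendix A: Arbitrary Designs

Constants $c,C>0$ do not depend on $n$, and "w.h.p." means with probability tending to one. We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. We use three standard facts.

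**(T1)** Let $Z$ have independent centered coordinates that are standard normal or uniformly bounded. For fixed $v$ and $M$, with probability at least $1-4e^{-x}$,
$$|v^{\mathrm T}Z|\le C|v|\sqrt x,\qquad |Z^{\mathrm T}MZ-\mathbb EZ^{\mathrm T}MZ|\le C(\|M\|_F\sqrt x+\|M\|_{\rm op}x).$$
These are the Hoeffding and Hanson–Wright inequalities (Rudelson and Vershynin, 2013). In particular, $|MZ|$ and the centered quadratic form have $L^q$ norms at most $C_q\|M\|_F$. For Gaussian $Z$ and positive semidefinite $M$, the upper deviation of the quadratic form exceeds $2\|M\|_F\sqrt x+2\|M\|_{\rm op}x$ with probability at most $e^{-x}$ (Laurent and Massart, 2000).

**(T2)** By Morrey's inequality, for $q>d$ the oscillation of a Lipschitz function $F$ on a ball of radius $s$ in $\mathbb R^d$ is at most $C_qs(\text{average of }|\nabla F|^q)^{1/q}$. For random $F$, the oscillation therefore has $L^q$ norm at most $C_qs\sup_\theta\|\nabla F(\theta)\|_q$.

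**(T3)** A ball near $\alpha_0$ of radius at least $n^{-5}$ has prior mass at least $n^{-C}$. So a set has vanishing posterior mass if $\ell$ is lower there than on such a ball by an amount $\gg\log n$.

**Lemma 1.** *For any $N$ points in an interval of length $\sqrt p$, the corresponding matrices satisfy*
$$\operatorname{tr}S\le\log\det(I+K)\le1+\log N+C\sqrt{N\kappa}.$$
*In particular, for $N=n$, we have $\|S\|_F^2\le\operatorname{tr}S\le C/h$.*

*Proof.* The first inequality follows from $x/(1+x)\le\log(1+x)$. Order the points, and let $v_i$ be the variance of $f(t_i)$ given the preceding noisy observations. Then $\det(I+K)=\prod_i(1+v_i)$.

Put $\varphi(x)=x/(1+x)$, $e_i=\min\{1,2\kappa(t_{i+1}-t_i)\}$ and $e_N=0$. The Markov property gives $v_1=1$ and $v_{i+1}\le\varphi(v_i)+e_i$. Define $u_1=0$ and $u_{i+1}=\varphi(u_i)+e_i\le2$. Since $\varphi$ is increasing and subadditive, induction gives $v_i\le1/i+u_i$. Also
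$$\tfrac13\sum_iu_i^2\le\sum_i\{u_i-\varphi(u_i)\}\le\sum_ie_i\le2\kappa\sqrt p.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 2.** *For any design, w.h.p. and simultaneously for all $\alpha$,*
$$|\mathbf g^{\mathrm T}A\epsilon|\le Q/4+C\log n,\qquad |V|\le C\sqrt{(\log n)/h}.\tag{A.1}$$
*Moreover, with posterior probability tending to one,*
$$Q(\alpha)\le3Q(\alpha_0)+C/h,\qquad \big|\sqrt n\|g-g_0\|_{2,n}-|A\mathbf g|\big|\le Ch^{-1/2}.\tag{A.2}$$

*Proof.* Since $|A\mathbf g|^2\le Q$, (T1) and Lemma 1 give (A.1) on an $n^{-5}$-net. It extends to all $\alpha$, because $\|A(\alpha)-A(\alpha')\|_{\rm op}\le Cn^2|\alpha-\alpha'|$ and $|\mathbf g|^2+|\epsilon|^2\le Cn$ w.h.p.

By (3.1), $-3Q/4-C/h\le\ell\le-Q/4+C/h$. Within distance $n^{-5}$ of $\alpha_0$ we have $Q\le Q(\alpha_0)+1$. So (T3) gives the first part of (A.2).

Given $\alpha$, we can write $f(\mathbf t)-\mathbf g=-A\mathbf g+S\epsilon+S^{1/2}Z$ with $Z$ standard normal. Here $|S\epsilon|^2\le2V+\operatorname{tr}S\le C/h$. By (T1), $Z^{\mathrm T}SZ\le C/h$ with probability tending to one uniformly in $\alpha$. ∎

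**Proof of Theorem 1(a) for $\beta\le1$.** Mollifying $f_0$ at scale $h$ gives a function $u$, supported in a fixed compact set, with $\|u-f_0\|_\infty\le Ch^\beta$ and $\|u'\|_\infty\le Ch^{\beta-1}$. Since $(2\kappa)^{-1}=nh^2$, (3.2) gives $Q(\alpha_0)\le C(nh^{2\beta}+\kappa)\le C/h$. Now (A.2) yields $\|g-g_0\|_{2,n}^2\le C/(nh)\asymp n^{-2\beta/(2\beta+1)}$. ∎

## Appendix B: The Design and the Smoother

From here on, Condition A holds and $\kappa=O(1)$.

**Lemma 3.** *W.h.p., simultaneously for all $\alpha$,*
$$cn|\alpha-\alpha_0|^2-1\le Q(\alpha)\le Cn(|\alpha-\alpha_0|^2+h^2).$$
*Consequently, the posterior concentrates on $\{\alpha(\theta):|\theta|\le\delta_n\}$, where $\delta_n=C\{h+(nh)^{-1/2}\}$.*

*Proof.* For the upper bound, take $u=f_0$ in (3.2). For the lower bound, put $\delta=|\alpha-\alpha_0|$, $m_i=\mathbb E\{g_0(X_i)\mid t_i\}$ and $\xi=\mathbf g-m$. Then $|\xi_i|\le C\delta$.

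Choose a ball of radius $2s$ inside the cube on which $|f_0'(\alpha_0^{\mathrm T}x)|\ge c$. There is a unit vector $e\perp\alpha$ with $e^{\mathrm T}\alpha_0=\{1-(\alpha^{\mathrm T}\alpha_0)^2\}^{1/2}\ge c\delta$. For $x$ in the concentric ball of radius $s$, the points $x$ and $x+se$ have the same $\alpha$-index, while their $g_0$-values differ by at least $c\delta$. Hence $\mathbb E\xi_i^2\ge c\delta^2$.

Now expand $Q=|\xi|^2-\xi^{\mathrm T}S\xi+m^{\mathrm T}Am+2m^{\mathrm T}A\xi$. Hoeffding's inequality, and (T1) conditionally on $\mathbf t$, give
$$|\xi|^2\ge cn\delta^2,\qquad \xi^{\mathrm T}S\xi\le C\delta^2/h,\qquad 2|m^{\mathrm T}A\xi|\le m^{\mathrm T}Am+C\delta^2\log n.$$
The failure probability can be made smaller than any given power of $1/n$. The net from Lemma 2 makes the bound uniform. The last assertion follows from (A.2). ∎

**Lemma 4.** *For small $|\theta|$, the density $\rho_\theta(t)$ is Lipschitz in $(\theta,t)$, and $\rho_\theta(t)\asymp\min(t-a_\theta,b_\theta-t)^{p-1}$ on its support. For Lipschitz $\phi$, the function $\mathbb E\{\phi(X)\mid T_\theta=t\}$, extended by constants outside the support, is Lipschitz in $(\theta,t)$ with constant at most $C(\|\phi\|_\infty+\operatorname{Lip}\phi)$.*

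*Proof.* Let $R\psi(t)$ be the density of the image of $\psi(x)\,dx$ under $x\mapsto\alpha^{\mathrm T}x$. If $p_X$ is the design density, then $\rho_\theta=Rp_X$ and the conditional mean is $R(\phi p_X)/Rp_X$.

Solving for $x_p$ expresses $R\psi$ as an integral over the intersection of $[0,1]^{p-1}$ with a slab. The faces of the slab move in a Lipschitz way with $(\theta,t)$, because the $\alpha_j$ stay away from zero. So $R\psi$ is Lipschitz, with constant at most $C(\|\psi\|_\infty+\operatorname{Lip}\psi)$. This suffices away from the endpoints, where $\rho_\theta\ge c$.

Let $x^*$ be the vertex minimizing $\alpha^{\mathrm T}x$. For $s=t-a_\theta\le\min_j|\alpha_j|$,
$$R\psi(t)=\frac{s^{p-1}}{\prod_j|\alpha_j|}\int\psi\big(x^*+s(u_j/\alpha_j)_j\big)\,du_1\cdots du_{p-1},$$
where the integral is over $u_j\ge0$, $\sum_{j\le p}u_j=1$. This gives the order of $\rho_\theta$, and the prefactor cancels in the ratio. The other endpoint is symmetric. ∎

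Put $m_\theta(t)=\mathbb E\{g_0(X)\mid T_\theta=t\}$. Applying Lemma 4 to $\phi(x)=g_0(x)-f_0(\alpha(\theta)^{\mathrm T}x)$ shows that
$$\operatorname*{ess\,sup}_{[a_\theta,b_\theta]}|m_\theta'-f_0'|\to0\qquad(\theta\to0).\tag{B.1}$$

Let $E_\theta$ be the event that, for every interval $J$,
$$\Big|\#\{i:t_i\in J\}-n\int_J\rho_\theta\Big|\le\Big(n\int_J\rho_\theta\Big)^{1/2}\log n+\log^2n.$$
This event depends only on $\mathbf t$. With probability at least $1-e^{-c\log^2n}$, it holds for all small $\theta$ simultaneously. To see this, apply Bernstein's inequality, with half the tolerance, on an $n^{-2}$-grid of directions and endpoints. Every other slab lies between two grid slabs whose probabilities differ by $O(n^{-2})$.

The next two lemmas are deterministic. Their bounds are uniform over $|\theta|\le\delta_n$ and designs in $E_\theta$. The first is an equivalent kernel approximation in the sense of Silverman (1984). Put $z_{ij}=(t_i-t_j)/h$, $\omega_j=\rho(t_j)^{1/2}$ and
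$$\mathcal G_\eta(\theta)=\{(i,j):a_0+\eta\le t_j\le b_0-\eta,\ \ \eta\le|z_{ij}|\le1/\eta\}.$$

**Lemma 5.**

*(a) We have $S_{ij}\ge0$, $\sum_iS_{ij}\le1$, $|B_{ij}|\le2\kappa$ and $S_{jj}\le n^{-1}+C\kappa$.*

*(b) For fixed $\eta$, uniformly on $\mathcal G_\eta$,*
$$nhS_{ij}=\frac{e^{-\omega_j|z_{ij}|}}{2\omega_j}+o(1),\qquad \frac{B_{ij}}\kappa=-\operatorname{sgn}(z_{ij})e^{-\omega_j|z_{ij}|}+o(1).$$

*(c) We have $\lim_{\eta\to0}\limsup_n\sum_{(i,j)\notin\mathcal G_\eta}(hS_{ij}^2+h^3B_{ij}^2)=0$.*

*Proof.* Let $y$ be the $j$th unit vector and put $\gamma(z)=nh\hat f_y(t_j+hz)$. Then $S_{ij}=\gamma(z_{ij})/(nh)$ and $B_{ij}=2\kappa\gamma'(z_{ij})$. Replacing $u$ by $|u|$ in (3.2) shows that $\gamma\ge0$. By (3.3),
$$-\gamma''+\gamma\nu=\delta_0,\qquad \nu=\kappa^2h^2\,dz+(nh)^{-1}\sum_i\delta_{z_{ij}}.$$
Since $\gamma$ and $\gamma'$ vanish at infinity, $\int\gamma\,d\nu=1$ and $|\gamma'|\le1$. Moreover, $\gamma$ is convex on each half-line and decreases away from zero. This gives the first three claims in (a). The fourth follows by summing $S_{ij}\ge S_{jj}-2\kappa\sqrt p$ over $i$.

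For (b), consider any sequence of designs and columns with $t_j\to t^*\in(a_0,b_0)$. On $E_\theta$, the measure $\nu$ converges vaguely to $\omega^2dz$, where $\omega^2=\rho(t^*)>0$. Also $\gamma(0)\le1+1/\nu([-1,1])$ is bounded.

By the Arzelà–Ascoli theorem, every subsequence of $\gamma$ has a further subsequence with a locally uniform limit. That limit is a bounded solution of $-\gamma''+\omega^2\gamma=\delta_0$, so it equals $e^{-\omega|z|}/(2\omega)$. Convexity gives locally uniform convergence of $\gamma'$ away from zero. This proves (b).

For (c), note that $hS_{ij}^2+h^3B_{ij}^2=(n^2h)^{-1}(\gamma^2+\gamma'^2)(z_{ij})$. Each unit interval contains at most $Cnh$ of the $z_{ij}$. Monotonicity and $\int\gamma\,d\nu=1$ therefore give, for $R\ge1$,
$$\frac1{nh}\sum_{i:|z_{ij}|>R}(\gamma^2+\gamma'^2)(z_{ij})\le C\{\gamma(R-1)+\gamma(1-R)\},\qquad \frac1{nh}\sum_i(\gamma^2+\gamma'^2)(z_{ij})\le C\{1+\gamma(0)\}.$$

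Fix $\eta'>0$, and let $J$ be the set of columns with $t_j\notin[a_0+\eta',b_0-\eta']$. Then $\#J\le C\eta'n$. The posterior variance $S_{jj}$ increases when the observations outside $J$ are discarded. By Lemma 1, the columns in $J$ contribute at most
$$C\eta'+Ch\sum_{j\in J}S_{jj}\le C\sqrt{\eta'}+o(1).$$
In the other columns, entries with $|z_{ij}|<\eta$ contribute at most $C_{\eta'}\eta$. Entries with $|z_{ij}|>1/\eta$ are controlled by the tail bound above and the exponential limit of $\gamma$. Let $\eta\to0$ and then $\eta'\to0$. ∎

Summing (b) over $\mathcal G_\eta$ and using (c) gives, for bounded continuous $\psi$,
$$h\|S\|_F^2\to\frac14\int\rho^{1/2},\qquad h^3\sum_{i,j}\psi(t_i)B_{ij}^2\to\frac14\int\psi\rho^{3/2}.\tag{B.2}$$
In particular, $\|B\|_F\le Ch^{-3/2}$.

If $|\theta|=o(h)$, each $z_{ij}$ changes by $o(1)$ between $0$ and $\theta$. Hence $\mathcal G_{2\eta}(\theta)\subset\mathcal G_\eta(0)\subset\mathcal G_{\eta/2}(\theta)$ eventually. These sets have $O(n^2h)$ elements, and $\kappa^2n^2h=h^{-3}/4$. So (b) and (c) give
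$$\|B(\theta)-B(0)\|_F=o(h^{-3/2})\quad\text{on }E_\theta\cap E_0\text{ when }|\theta|=o(h).\tag{B.3}$$

**Lemma 6.** *Suppose $\kappa\to0$. Then $\|B\|_{\rm op}\le C/h$. Further, let $u$ be $m_\theta$ or $f_0$, and put $y=u(\mathbf t)$ and $v=u-\hat f_y$. Then $\|\hat f_y\|_H^2\le Cnh^2$. With integrals and suprema taken over $[a_\theta,b_\theta]$,*
$$|Ay|^2+nh^2\int v'^2\le nh^2\int u'v'+C,\tag{B.4}$$
*and*
$$\|v\|_\infty\to0,\qquad \int(\hat f_y'-f_0')^2\to0,\qquad |Ay|^2=o(nh^2),\qquad |By-f_0'(\mathbf t)|^2=o(n).$$

*Proof.* First let $y$ be arbitrary, and let $\psi$ be continuous with modulus of continuity $\varpi$. Tile $[a_\theta,b_\theta]$ by intervals $J$ with lengths in $[h,2h]$. Each contains at most $Cnh$ points. By (3.3),
$$\sup_J|\hat f_y'-\psi|\le h^{-1}\int_J|\hat f_y'-\psi|+\varpi(2h)+\kappa^2\int_J|\hat f_y|+2\kappa\sum_{t_i\in J}|(Ay)_i|.$$
Squaring, applying Cauchy–Schwarz and summing gives
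$$|By-\psi(\mathbf t)|^2\le C\Big\{n\int(\hat f_y'-\psi)^2+n\varpi(2h)^2+\kappa^2\|\hat f_y\|_H^2+h^{-2}|Ay|^2\Big\}.\tag{B.5}$$
With $\psi=0$, (3.2) yields $|By|^2\le Ch^{-2}y^{\mathrm T}Ay$. This proves the operator bound.

Now take $y=u(\mathbf t)$. Redefine $u$ outside $[a_\theta,b_\theta]$ so that it decays exponentially at rate $\kappa$, as $\hat f_y$ does. Then $\|\hat f_y\|_H^2\le\|u\|_H^2\le Cnh^2$. Since $v(\mathbf t)=Ay$, the reproducing property gives $\langle\hat f_y,v\rangle_H=|Ay|^2$. Therefore
$$|Ay|^2+\|v\|_H^2=\langle u,v\rangle_H=nh^2\int u'v'+O(\|v\|_\infty).$$

By Cauchy–Schwarz, the left side is at most $\|u\|_H^2$. Thus $\int v'^2\le C$ and $|v(\mathbf t)|^2/n\to0$. So $v$ is uniformly Hölder continuous. Every subinterval of fixed length contains a positive fraction of the points, and hence $\|v\|_\infty\to0$. This also proves (B.4).

By (B.1), we can approximate $u'$ in $L^2$ by a fixed smooth function. Integration by parts then shows $\int u'v'\to0$. Now (B.4) and $nh^2\to\infty$ give $\int v'^2\to0$ and $|Ay|^2=o(nh^2)$. The remaining claims follow from (B.1) and from (B.5) with $\psi=f_0'$. ∎

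The last lemma is a one-dimensional identity of Rellich–Pohozaev type.

**Lemma 7.** *Let $\mu$ be Lipschitz, $r\in\mathbb R^n$ and $u=\sum_jr_je^{-\kappa|\cdot-t_j|}$. Then*
$$r^{\mathrm T}[\mu(\mathbf t)]Dr=\frac1{4\kappa}\int\mu'(u'^2-\kappa^2u^2).$$
*For positive semidefinite $M$, it follows that $|\operatorname{tr}([\mu(\mathbf t)]DM)|\le\frac12\operatorname{Lip}(\mu)\operatorname{tr}(KM)$.*

*Proof.* The function $u'^2-\kappa^2u^2$ is constant between knots and zero outside their range. The knot $t_i$ contributes the jump $-4\kappa r_iu'(t_i)$, and $u'(\mathbf t)=Dr$. Integration by parts gives the identity. Its right side is at most $\frac12\operatorname{Lip}(\mu)\|u\|_H^2=\frac12\operatorname{Lip}(\mu)r^{\mathrm T}Kr$ in absolute value. Apply this bound to the eigenvectors of $M$. ∎

## Appendix C: Proof of Theorem 2

Steps 1–3 use only $h\log n\to0$ and $h\ge cn^{-2/5}$. In particular, $\kappa\le Cn^{-1/5}$. Fix $q>\max(d,2)$.

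**Step 1: the score.** We show that, uniformly for $|\theta|\le\delta_n$,
$$\nabla\ell(\theta)=\sqrt n\Delta_n+U(\theta)+nh^2\mathcal B-n\mathcal I\theta+R_1+R_2,\tag{C.1}$$
where $|R_1|\le o(1)n|\theta|$ with a deterministic $o(1)$, and $\|R_2\|_q\le o(nr_n)+C\sqrt\kappa\,n|\theta|$.

Every term is bounded by $n^C(1+|\epsilon|^2)$, so the complement of $E_\theta$ contributes $o(1)$ in $L^q$. We work on $E_\theta$, one coordinate at a time. Write
$$w=\mu_\theta(\mathbf t)+\tilde w,\qquad m=m_\theta(\mathbf t),\qquad \xi=\mathbf g-m,\qquad Y^0=m+\epsilon.$$
Given $\mathbf t$, the pairs $(\tilde w_i,\xi_i)$ are independent and centered, with $|\tilde w_i|\le C$ and $|\xi_i|\le C|\theta|$. This splitting is familiar from kernel estimators of the index; see, for example, Xu et al. (2026).

*The conditional mean part.* By Lemma 7, $\mu_\theta(\mathbf t)$ contributes to (3.4) the amount
$$\frac1{4\kappa}\int\mu_\theta'(\hat f_Y'^2-\kappa^2\hat f_Y^2)+O(\operatorname{tr}S).$$
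The associated bilinear form is bounded with respect to $\|\cdot\|_H$. Write $\hat f_Y=\hat f_m+\hat f_e$, where $e=\xi+\epsilon$. Then $\|\hat f_e\|_H^2\le e^{\mathrm T}Se$, which has $L^q$ norm $O(1/h)$. Replacing $\hat f_Y$ by $\hat f_m$ thus costs $O(\sqrt{nh}+1/h)=o(nr_n)$ in $L^q$.

By Lemma 4, the functions $\mu_\theta'$ are uniformly bounded and converge weakly to $\mu_0'$. By Lemma 6, the expression with $\hat f_m$ is therefore the relevant coordinate of $nh^2\{\mathcal B+o(1)\}$.

*Terms containing $\xi$.* The rest of the score is $(AY)^{\mathrm T}[\tilde w]BY-\operatorname{tr}([\tilde w]B)$. Its difference from the same expression at $Y^0$ equals
$$\sum_i\xi_i\tilde w_if_0'(t_i)+\xi^{\mathrm T}[\tilde w]\{Bm-f_0'(\mathbf t)\}-(S\xi)^{\mathrm T}[\tilde w]Bm+(A\xi)^{\mathrm T}[\tilde w]B\epsilon+(A\mathbf g+A\epsilon)^{\mathrm T}[\tilde w]B\xi.$$
Taylor expansion gives $\xi_i=-f_0'(t_i)\theta^{\mathrm T}\tilde W_i(\theta)+o(|\theta|)$ uniformly. So the first term is a sum of independent variables whose mean is the relevant coordinate of $-n\mathcal I\theta+o(n|\theta|)$. Its fluctuation is $O(\sqrt n|\theta|)$ in $L^q$. The second term is $o(n|\theta|)$ by Lemma 6, and goes into $R_1$.

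For the other terms, (T1) shows that $|S\xi|$ and $|B\xi|$ have $L^q$ norms $O(|\theta|h^{-1/2})$ and $O(|\theta|h^{-3/2})$. Also $|Bm|\le C\sqrt n$ and $|A\mathbf g|\le|Am|+|\xi|\le C\sqrt n\delta_n$. Terms linear in $\epsilon$ are Gaussian given the covariates. Up to constants, the last three terms therefore have $L^q$ norms at most
$$|\theta|\sqrt{n/h},\qquad |\theta|\sqrt n/h,\qquad |\theta|\sqrt n\,\delta_nh^{-3/2}.$$
Each of these, as well as $\sqrt n|\theta|$, is $O(\sqrt\kappa\,n|\theta|)$.

*The remaining part.* We have
$$(AY^0)^{\mathrm T}[\tilde w]BY^0-\operatorname{tr}([\tilde w]B)=\sum_i\tilde w_if_0'(t_i)\epsilon_i+\sum_i\tilde w_i\{\epsilon_i(B\epsilon)_i-B_{ii}\}+\sum_i\tilde w_iL_i,$$
where
$$L_i=(Am-S\epsilon)_i(BY^0)_i+\epsilon_i\{(Bm)_i-f_0'(t_i)\}.$$
By uniform continuity, the first sum differs from the coordinate of $\sqrt n\Delta_n$ by $o(\sqrt n)$ in $L^q$. The second sum is the coordinate of $U(\theta)$.

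The $L_i$ depend only on $(\mathbf t,\epsilon)$. Given $\mathbf t$, (T1) and Minkowski's inequality yield
$$\Big\|\sum_i\tilde w_iL_i\Big\|_q^2\le C\sum_i\|L_i\|_q^2\le C\max_i\{(Am)_i^2+S_{ii}\}\big(|Bm|^2+\|B\|_F^2\big)+C|Bm-f_0'(\mathbf t)|^2.$$
By Lemmas 5 and 6, this is $o(n+h^{-3})$. This proves (C.1).

**Step 2: the joint limit.** Take $\theta=0$, fix $u,v\in\mathbb R^d$, and put $\tilde w_i=v^{\mathrm T}\tilde W_i(0)$. Given the covariates,
$$u^{\mathrm T}\Delta_n+v^{\mathrm T}\Xi_n=x^{\mathrm T}\epsilon+\epsilon^{\mathrm T}M\epsilon-\operatorname{tr}M,$$
where $|x|^2\to u^{\mathrm T}\mathcal Iu$ in probability and $M$ is the symmetric part of $h^{3/2}[\tilde w]B$. On $E_0$, we have $\|M\|_{\rm op}\le C\sqrt h$ and
$$2\|M\|_F^2=h^3\sum_{i,j}\tilde w_i^2B_{ij}^2+h^3\sum_{i,j}\tilde w_i\tilde w_jB_{ij}B_{ji}.$$

Given $\mathbf t$, the first sum has mean tending to $v^{\mathrm T}\mathcal Jv$ by (B.2). Its variance is at most $Ch^6\|B\|_{\rm op}^2\|B\|_F^2=O(h)$. In the second sum, the diagonal is $O(h^3n\kappa^2)=o(1)$. The off-diagonal part has second moment $O(h^6\kappa^2\|B\|_F^2)=o(1)$.

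In an eigenbasis of $M$, with eigenvalues $\lambda_k$, the conditional characteristic function at $1$ is
$$\prod_k(1-2\mathrm i\lambda_k)^{-1/2}\exp\Big\{-\mathrm i\lambda_k-\frac{x_k^2}{2(1-2\mathrm i\lambda_k)}\Big\}.$$
It converges in probability to $\exp\{-(u^{\mathrm T}\mathcal Iu+v^{\mathrm T}\mathcal Jv)/2\}$. This proves the joint limit.

**Step 3: a uniform expansion.** Put
$$F(\theta)=\ell(\theta)-\ell(0)-n\theta^{\mathrm T}\mathcal I\hat\theta_n+\tfrac n2\theta^{\mathrm T}\mathcal I\theta.$$
Then $\nabla F=R_1+R_2+U(\theta)-U(0)$. By (T1) and (B.2), $\|U(\theta)-U(0)\|_q\le Ch^{-3/2}$. By (B.3) and Lemma 4, this norm is $o(h^{-3/2})$ when $|\theta|=o(h)$. Thus (T2) gives, for $s\le\delta_n$,
$$\sup_{|\theta|\le s}|F(\theta)|\le o(1)ns^2+Z(s),\qquad \mathbb EZ(s)\le C\sqrt\kappa\,ns^2+\varepsilon_n(s)\,nr_ns.\tag{C.2}$$
Here $Z(s)\ge0$, and the $o(1)$ is deterministic and uniform in $s$. The factor $\varepsilon_n(s)$ is bounded, and tends to zero when $s/h\to0$.

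**Step 4: the posterior.** Now use $n^{2/5}h\to\infty$, which gives $r_n=o(h)$. Apply (C.2) at the $O(\log n)$ distinct radii $s_j=\min(2^jr_n,\delta_n)$. By dominated convergence,
$$\sum_j\frac{\mathbb EZ(s_j)}{ns_j^2}\le C\sqrt\kappa\log n+C\sum_j2^{-j}\varepsilon_n(s_j)\to0.$$
Since $\hat\theta_n=O_P(r_n)$, it follows that $|F(\theta)|\le o_P(1)\,n(r_n^2+|\theta-\hat\theta_n|^2)$ uniformly on $|\theta|\le\delta_n$.

By Lemma 3, we may restrict the posterior to this ball, whose radius is $\gg r_n$. There its density is proportional to
$$\{1+o(1)\}\exp\big\{-\tfrac n2(\theta-\hat\theta_n)^{\mathrm T}\mathcal I(\theta-\hat\theta_n)+F(\theta)\big\}.$$
If $nr_n^2=O(1)$, dominated convergence in the variable $\sqrt n(\theta-\hat\theta_n)$ gives the total variation limit. When $n^{-1/2}\ll\kappa\ll n^{-1/3}$, the last two terms of $\hat\theta_n$ are $o_P(n^{-1/2})$. This proves (a).

If $nr_n^2\to\infty$, the mass of $\{|\theta-\hat\theta_n|>\eta r_n\}$ is w.h.p. at most $C\exp[-\{c\eta^2-o_P(1)\}nr_n^2]$. This proves (b). ∎

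## Appendix D: Proof of Theorem 1 for $\beta>1$

Put $\bar\beta=\min(\beta,\beta_p)$ and $y=f_0(\mathbf t)$. By Theorem 2, the posterior concentrates on $|\theta|\le r_n\log n=o(h^{\bar\beta})$. Since $|\mathbf g-y|\le C\sqrt n|\theta|$, (A.2) gives
$$\|g-g_0\|_{2,n}=n^{-1/2}|Ay|+O(h^\beta)+o(h^{\bar\beta})\tag{D.1}$$
with posterior probability tending to one. All the events $E_\theta$ hold simultaneously w.h.p., so it suffices to bound $|Ay|$ on $E_\theta$.

Let $v=f_0-\hat f_y$, let $s(t)$ be the distance from $t$ to $\{a_\theta,b_\theta\}$, and put $\lambda=h^{2/(p+1)}$. Note that $\lambda^{p+2}=h^2\lambda=h^{2\beta_p}$.

**Upper bound.** Put $e^2=|Ay|^2/n+h^2\int v'^2$. Tile $\{s\ge\lambda\}$ by intervals $J$ with lengths in $[h,2h]$. Each has expected count at least $cnh\lambda^{p-1}\ge cnh^3\gg\log^2n$, so its actual count is at least half of its expected count. For $t,t_i\in J$, we have $v(t)^2\le2v(t_i)^2+4h\int_Jv'^2$. Averaging over $t_i$ and integrating over $t$ gives
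$$\int_{s\ge\lambda}v^2\rho_\theta\le Ce^2.$$

Let $\psi$ be Lipschitz and zero on $\{s\le\lambda\}$. Then $\int f_0'v'=\int(f_0'-\psi)v'-\int\psi'v$. By (B.4) and Cauchy–Schwarz,
$$e^2\le Ch^2\int\Big\{(f_0'-\psi)^2+\frac{h^2\psi'^2}{\rho_\theta}\Big\}+\frac Cn.$$

On $\{s\ge2\lambda\}$, let $\psi$ interpolate $f_0'$ linearly on a grid with local spacing of order $hs^{-(p-1)/2}$. This spacing is at most of order $\lambda$, so the grid can be built by subdividing dyadic intervals. On the two components of $\{\lambda\le s\le2\lambda\}$, let $\psi$ be linear.

The region $\{s\le2\lambda\}$ contributes $O(\lambda)$ to the integral, because $h^2=\lambda^{p+1}$. Elsewhere, $f_0'$ is Hölder of order $\bar\beta-1$, so the integrand is at most $C\{hs^{-(p-1)/2}\}^{2(\bar\beta-1)}$. Since $(p-1)(\bar\beta-1)<1$, its integral is $O(h^{2\bar\beta-2})$. Hence
$$e^2\le C(h^2\lambda+h^{2\bar\beta}+n^{-1})\le Ch^{2\bar\beta}.$$
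Together with (D.1), this proves (a) and the upper bound in (b).

**Lower bound.** By symmetry, suppose $f_0'(a_0)\ne0$. Each of the first three intervals of length $\lambda$ starting at $a_\theta$ contains a number of points of order $n\lambda^p$, because $n\lambda^p\ge nh^2\gg\log^2n$.

Suppose that $|Ay|^2\le c_1n\lambda^{p+2}$. The left derivative of $\hat f_y$ at $a_\theta$ is $\kappa\hat f_y(a_\theta)=o(1)$. By (3.3), on $[a_\theta,a_\theta+3\lambda]$,
$$|\hat f_y'|\le o(1)+C\kappa(n\lambda^p)^{1/2}|Ay|\le o(1)+C\sqrt{c_1}.$$
For small $c_1$, the derivative $v'$ therefore has constant sign on this interval, and $|v'|\ge|f_0'(a_0)|/2$.

It follows that $|v|\ge|f_0'(a_0)|\lambda/4$ throughout the first or the third subinterval. Thus $|Ay|^2=|v(\mathbf t)|^2\ge c_2n\lambda^{p+2}$, where $c_2$ does not depend on $c_1$. This is a contradiction if $c_1<c_2$.

Hence $|Ay|\ge c\sqrt n\,h^{\beta_p}$. For $\beta>\beta_p$, this term dominates the errors in (D.1). ∎

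## Appendix E: Proof of Theorem 3

Here $cn^{-1/2}\le h\le Cn^{-2/5}$. Put $\sigma_n^2=(8h)^{-1}\int\rho^{1/2}$. Then $ns_n^2\asymp\sigma_n$, and both $nh^2$ and $\delta_n/h$ are $O(\sigma_n)$. By (B.2), $\|S\|_F^2=2\sigma_n^2\{1+o(1)\}$. As in Appendix C, the complement of $E_\theta$ is negligible in moment bounds.

**Step 1: reduction to $V$, and the upper bound.** Split $w=\mu_\theta(\mathbf t)+\tilde w$ in the formula (3.4) for $\dot\Gamma$. By Lemma 7, the first part is $O(\operatorname{tr}S^2)=O(1/h)$. By Lemma 5(a), $|(BS)_{ii}|\le2\kappa$, so the second part has $L^q$ norm $O(\kappa\sqrt n)=O(1/h)$.

By (T2), the oscillation of $\Gamma$ on $|\theta|\le\delta_n$ is $O_P(\sigma_n)$. Combining (3.1), (A.1) and Lemma 3 gives, uniformly on this ball,
$$V(\theta)-Cn|\theta|^2-O_P(\sigma_n)\le\ell(\theta)-\Gamma(0)\le V(\theta)-cn|\theta|^2+O_P(\sigma_n).\tag{E.1}$$
Since $\sup|V|\le C\sigma_n\sqrt{\log n}$ w.h.p., (T3) gives the upper bound. For the lower bound, it suffices to consider small $\eta$.

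**Step 2: the lower bound for $\beta=3/4$.** In this case $s_n\asymp r_n\asymp h$. Apply (C.2) with $s=n^{-\eta/2}h$. Uniformly for $|\theta|\le s$,
$$\ell(\theta)-\ell(0)=h^{-3/2}\{\theta^{\mathrm T}\Xi_n+o_P(s)\}.$$
The vector $\Xi_n$ has a nondegenerate normal limit, and $sh^{-3/2}$ grows as a power of $n$. Compare $\{|\theta|\le n^{-\eta}s_n\}$ with the ball of radius $s/4$ centered at $s\Xi_n/(2|\Xi_n|)$, and apply (T3).

**Step 3: small balls when $\beta<3/4$.** Now $s_n/h\asymp n^\zeta$ for some $\zeta>0$. Take $\eta<\zeta$ and $\tau=\eta/3$. By (3.4) and (T1), $\|\nabla V\|_q\le C_qh^{-3/2}$ for every $q$. By (T2) with $q$ large, the maximal oscillation of $V$ over polynomially many balls of radius $hn^{-\tau}$ in $\{|\theta|\le\delta_n\}$ is $o_P(\sigma_n)$.

Cover $\{|\theta|\le n^{-\eta}s_n\}$ by $O(n^{d(\zeta-2\tau)})$ such balls. The Gaussian bound in (T1), applied at their centers, gives
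$$\sup_{|\theta|\le n^{-\eta}s_n}V(\theta)\le\sigma_n\sqrt{2d(\zeta-2\tau)\log n}\,\{1+o_P(1)\}.\tag{E.2}$$

**Step 4: decorrelation.** Choose $N\asymp n^{d(\zeta-\tau)}$ points $\theta_k$ in $\{|\theta|\le s_n/2\}$, at mutual distances at least $hn^\tau$. Write $S_k=S(\theta_k)$. We claim that
$$\max_{k\ne l}\operatorname{tr}(S_kS_l)=o_P(1/h).\tag{E.3}$$

Fix $\eta'>0$. If $(i,j)\in\mathcal G_{\eta'}(\theta_k)\cap\mathcal G_{\eta'}(\theta_l)$, then, given $X_j$, the point $X_i$ lies in two slabs of width $2h/\eta'$. Their normals make an angle of at least $chn^\tau$. So their intersection has probability $O(hn^{-\tau})$.

By Bernstein's inequality, w.h.p. there are $o(n^2h)$ such pairs, simultaneously for all $k\ne l$. By Lemma 5(b), each contributes $O((nh)^{-2})$ to the trace. The remaining pairs are controlled by Cauchy–Schwarz and Lemma 5(c). Letting $\eta'\to0$ proves (E.3).

**Step 5: a larger value farther away.** We use the smooth maximum interpolation of Chatterjee (2005), in the form developed for Gaussian functionals by Nourdin et al. (2014). Condition on the covariates, and put
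$$H_k=V(\theta_k)/\sigma_n,\qquad \Lambda_{kl}=\epsilon^{\mathrm T}S_kS_l\epsilon/(2\sigma_n^2).$$
By (B.2) and (E.3), the conditional means of $\Lambda_{kl}$ converge uniformly to $1_{\{k=l\}}$. By (T1), the fluctuations of $\Lambda_{kl}$ are $O(\sqrt h)$ in every $L^q$. Hence the conditional expectation $\mathbb E\max_{k,l}|\Lambda_{kl}-1_{\{k=l\}}|$ tends to zero in probability.

For smooth $\phi$ with bounded derivatives, Gaussian integration by parts gives $\mathbb E\{H_k\phi(H)\}=\sum_l\mathbb E\{\Lambda_{kl}\partial_l\phi(H)\}$. Let $G$ be an independent standard normal vector in $\mathbb R^N$. Differentiating $\mathbb E\phi(\sqrt uH+\sqrt{1-u}\,G)$ in $u$ then yields
$$|\mathbb E\phi(H)-\mathbb E\phi(G)|\le\tfrac12\sup_x\sum_{k,l}|\partial_{kl}\phi(x)|\ \mathbb E\max_{k,l}|\Lambda_{kl}-1_{\{k=l\}}|.$$

For a fixed $L>0$ and a fixed smooth, compactly supported $\chi$, take
$$\phi(x)=\chi\Big(\frac1{L\log n}\log\sum_ke^{L\sqrt{\log n}\,x_k}\Big).$$
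Then $\sum_{k,l}|\partial_{kl}\phi|\le\|\chi''\|_\infty/\log n+2L\|\chi'\|_\infty$, which is bounded. The argument of $\chi$ is within $C/L$ of $\max_kx_k/\sqrt{\log n}$. Since $L$ and $\chi$ are arbitrary and $\max_kG_k/\sqrt{2\log N}\to1$ in probability,
$$\max_kV(\theta_k)=\sigma_n\sqrt{2d(\zeta-\tau)\log n}\,\{1+o_P(1)\}.$$

Consider the ball of radius $hn^{-\tau}$ around the maximizing $\theta_k$. By the oscillation bound of Step 3, (E.1) and (E.2), w.h.p. $\ell$ exceeds $\sup_{|\theta|\le n^{-\eta}s_n}\ell$ throughout this ball by at least $c\sigma_n\sqrt{\log n}\gg\log n$. An application of (T3) completes the proof. ∎
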